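# A short proof of two convex hull theorems for semi-continuous inflow sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Angulo, Ahmed and Dey described the convex hull of the semi-continuous inflow set with variable upper bounds in two cases: when there are no exogenous supplies, and when the arc flows have no positive lower bounds. We obtain both descriptions from one short argument, which adds up a single cost estimate over the nodes. It requires only that no node has both a positive supply and a positive lower bound on its outgoing flow. Under the analogous assumption, we also give a short proof that an extreme point of the convex hull of the semi-continuous transportation set has at most as many producing suppliers as there are customers.

**Keywords:** Mixed-integer programming, semi-continuous variables, convex hull, reverse covers.

## 1 Introduction

A semi-continuous variable either vanishes or lies in a prescribed interval. Such variables express minimum order sizes in production planning [9] and minimum trades in portfolio selection [2]. Knapsack sets with semi-continuous variables are studied in [4] and [5]. In [1], Angulo, Ahmed and Dey add variable upper bounds and obtain the semi-continuous inflow set $S(t,h)$, a relaxation of semi-continuous network flow problems.

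The main results of [1] are inequality descriptions of $conv(S(0,h))$ and $conv(S(t,0))$. These are Theorems 6 and 15 of the April 2012 version, to which all our numbering and comparisons refer. They are proved separately, each by a chain of claims that progressively restricts the support of an optimal solution, followed by an exchange argument. We are not aware of a later proof of either theorem.

We prove both at once, assuming only that $t_ih_i=0$ at each node $i$. Like [1], we use the classical method of showing that all optimal solutions lie on one of the listed hyperplanes, as in [6]. The treatment of the signs of the objective and the choice of the reverse cover also come from [1]. The new step replaces both chains of claims and both exchange arguments. If the demand constraint is tight, the required equation is immediate. If it is slack, each term of the cover inequality is at most the corresponding node's share of the optimal cost, and these shares add up to one.

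The remaining theorem of [1], Theorem 21, bounds the number of producing suppliers in a transportation problem. Its proof uses a minimal counterexample, a reduction to trees, and a dominance relation on those trees. We derive it from one linear dependence.

Section 2 defines the inflow set and shows that its convex hull is a polyhedron. Section 3 contains the main proof and deduces the two descriptions, including the facet assertions of [1, Theorem 6]. Section 4, which is independent of the earlier sections, treats the transportation problem. Section 5 concludes. No result of [1] is used in the proofs.

## 2 The semi-continuous inflow set

Fix $N:=\{1,\dots,n\}$ with $n\ge2$, a demand $d>0$, and vectors $l,h,t\in\mathbb R^n_+$. The set $S=S(t,h)$ consists of all $(x,y)\in\mathbb R^n\times\mathbb R^n$ with

$$\sum_{i\in N}y_i\ge d,\tag{1}$$

$$y_i\le t_i+x_i\quad\forall i\in N,\tag{2}$$

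$$x_i\in\{0\}\cup[l_i,\infty)\quad\forall i\in N,\tag{3}$$

$$y_i\in\{0\}\cup[h_i,\infty)\quad\forall i\in N.\tag{4}$$

We use two textbook facts [7, Chapters 7 and 8]. First, by the Minkowski–Weyl theorem, a nonempty set is a polyhedron if and only if it is the sum of a polytope and a polyhedral cone, and that cone is then its recession cone. Second, a full-dimensional polyhedron is described by any system of valid inequalities that includes one defining each facet.

Let $C:=\{(x,y):0\le y\le x\}$. The ray argument in the next proof is the one behind [1, Proposition 23], which extends a result of [3].

**Proposition 1.** *$conv(S)$ is a full-dimensional polyhedron with recession cone $C$.*

*Proof.* Let $p\in S$ and $r\in C$. As $\lambda\to\infty$, the point $p+\lambda r$ continues to satisfy (1) and (2), and each of its coordinates is constant or tends to infinity. It therefore lies in $S$ for large $\lambda$. Hence $S+C\subseteq conv(S)$.

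Choosing one alternative in each of (3) and (4) writes the nonempty set $S$ as a finite union of nonempty polyhedra, whose recession cones lie in $C$. Thus, for some finite $V\subseteq S$,

$$S\subseteq conv(V)+C\subseteq conv(S).$$

The middle set is convex, so it equals $conv(S)$. It is full-dimensional because $C$ is. $\square$

## 3 The case $t_ih_i=0$

Throughout this section we assume

$$t_ih_i=0\quad\forall i\in N.\tag{5}$$

### 3.1 Inequality description of $conv(S(t,h))$

**Definition 2** ([1])**.** *For $R\subseteq N$, put $d_R:=d-\sum_{i\in R}t_i$. The sets $R$ with $d_R>0$ are called reverse covers.*

Each reverse cover $R$ gives the inequality

$$\sum_{i\in R}\frac{x_i}{\max\{l_i,h_i,d_R\}}+\sum_{i\in N\setminus R}\frac{y_i}{\max\{h_i,d_R\}}\ge1.\tag{6}$$

Once $R$ is fixed, we abbreviate (6) as $\sum_{i\in N} z_i/q_i\ge1$. Here $z_i:=x_i$ for $i\in R$, $z_i:=y_i$ for $i\notin R$, and $q_i$ is the corresponding denominator.

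In the two proofs of this subsection we may assume $l\ge h$. Indeed, let $S'$ be the set obtained by replacing each $l_i$ with $\max\{l_i,h_i\}$, which leaves (6) unchanged. If a point of $S$ has $0<x_i<h_i$, then $t_i=0$ and hence $y_i=0$, so $x_i$ can be reset to zero. Thus $S'\subseteq S\subseteq S'+C$, and $conv(S')=conv(S)$ by Proposition 1.

By (5) and $l\ge h$, the value $y_i=t_i+x_i$ satisfies (4) whenever $x_i$ satisfies (3). Raising $y_i$ to this value therefore preserves feasibility. We call this *filling* node $i$.

**Proposition 3.** *Under (5), inequality (6) is valid for $S$ for every reverse cover $R$.*

*Proof.* Let $(x,y)\in S$ and $Z:=\sum_i z_i$. By (1) and (2), $Z\ge d_R$. If $z_i>0$, then $z_i$ is at least its lower bound in (3) or (4), so $q_i\le\max\{z_i,d_R\}\le Z$. Hence $\sum_i z_i/q_i\ge\sum_i z_i/Z=1$. $\square$

**Theorem 4.** *Under (5), $conv(S(t,h))$ is described by the inequalities (6), for all reverse covers $R$, together with*

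$$x_i\ge0,\qquad y_i\ge0,\qquad y_i\le t_i+x_i\qquad\forall i\in N.\tag{7}$$

*Proof.* Let $c^\top x+\alpha^\top y\ge\delta$ define a facet of $conv(S)$. Call its left-hand side the cost, and call the points of $S$ of cost $\delta$ optimal. The facet is the convex hull of the optimal points. By Propositions 1 and 3, it suffices to find one listed inequality that is tight at all of them.

The recession cone gives $c\ge0$. If some $\alpha_i<0$, filling shows that $y_i=t_i+x_i$ at every optimal point. So assume $\alpha\ge0$, and hence $\delta\ge0$. If $\delta=0$, any variable with a positive coefficient vanishes at every optimal point. So we may scale to $\delta=1$.

Let $R:=\{i:\alpha_i=0\}$. Let $a$ be the point with entries $(0,t_i)$ at the nodes $i\in R$ and $(0,0)$ elsewhere. It satisfies (2)–(4) and has cost zero, so it violates (1). Thus $R$ is a reverse cover.

Let $(x,y)$ be optimal. We show that $\sum_i z_i/q_i\le1$, so that (6) is tight. Fill all nodes of $R$, which changes neither the cost nor $z$. Constraint (1) now reads $\sum_i z_i\ge d_R$. If it is tight, we are done, since $q_i\ge d_R$. If it is slack, we claim that

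$$\frac{z_i}{q_i}\le c_ix_i+\alpha_iy_i\quad\forall i\in N.\tag{8}$$

The right-hand sides add up to $1$, so (8) completes the proof.

To prove (8), we may assume $z_i>0$. Replace the entries of $a$ at node $i$ by

$$(q_i,\;t_i+q_i)\quad\text{if }i\in R,\qquad\qquad\frac{q_i}{y_i}\,(x_i,y_i)\quad\text{if }i\notin R.$$

The new point has total flow $d-d_R+q_i\ge d$. If $i\in R$, it satisfies (2)–(4) because $q_i\ge l_i\ge h_i$. If $i\notin R$, then $y_i=h_i$, since otherwise the slack in (1) would let us lower $y_i$ and reduce the cost. Hence $t_i=0$ and $q_i/y_i\ge1$, and again (2)–(4) hold. The new point thus lies in $S$. Its cost, $(q_i/z_i)(c_ix_i+\alpha_iy_i)$, is therefore at least $1$, which is (8). $\square$

### 3.2 The cases $h=0$ and $t=0$

Setting $h=0$ in Theorem 4 gives the first description.

**Corollary 5** ([1, Theorem 15])**.** *$conv(S(t,0))$ is described by (7) and*

$$\sum_{i\in R}\frac{x_i}{\max\{l_i,d_R\}}+\sum_{i\in N\setminus R}\frac{y_i}{d_R}\ge1\quad\text{for all reverse covers }R.$$

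For the second, let $l,h\in\mathbb R^n_+$ be arbitrary, and put $g_i:=\max\{d,h_i\}$ and $L:=\{i\in N:l_i>g_i\}$.

**Corollary 6** ([1, Theorem 6])**.** *$conv(S(0,h))$ is described by $0\le y_i\le x_i$ for $i\in N$ and*

$$\sum_{i\in T}\frac{x_i}{l_i}+\sum_{i\in N\setminus T}\frac{y_i}{g_i}\ge1\quad\forall T\subseteq L.\tag{9}$$

*Each of these inequalities defines a facet.*

*Proof.* When $t=0$, every $R\subseteq N$ is a reverse cover with $d_R=d$. For $i\notin L$, both possible denominators in (6) equal $g_i$. Since $x_i\ge y_i$, inequality (6) for $R$ follows from (6) for $T=R\cap L$, which is (9). Also, $x\ge0$ is redundant. Theorem 4 now gives the description.

Fix $T\subseteq L$. For each $i$, take two points that vanish outside node $i$. If $i\in T$, use $(l_i,g_i)$ and $(l_i,l_i)$. If $i\notin T$, use $(\xi,g_i)$ for two different values $\xi\ge\max\{l_i,g_i\}$. These $2n$ points are feasible, linearly independent, and tight for (9), so (9) defines a facet.

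Finally, $y_i\ge0$ and $y_i\le x_i$ define facets of $C$. Both are tight at a feasible point $p$ supported on another node. The faces they define in $conv(S)$ contain the translates by $p$ of those facets of $C$, so they have dimension $2n-1$. $\square$

**Remark 7.** For $t=0$ alone, completeness can also be seen by writing down a convex combination, in the spirit of the orthogonal disjunctions of [8]. Suppose $(x,y)$ satisfies the system of Corollary 6. Put $\lambda_i:=\min\{x_i/l_i,\,y_i/g_i\}$ for $i\in L$ and $\lambda_i:=y_i/g_i$ otherwise. These are the quantities used for separation in [1, Section 3.3], and (9) says that $\Lambda:=\sum_i\lambda_i\ge1$. If $\lambda_i>0$, the point equal to $(\Lambda/\lambda_i)(x_i,y_i)$ at node $i$ and zero elsewhere lies in $S$. The point $(x,y)$ is the average of these points with weights $\lambda_i/\Lambda$, plus a vector of $C$. Hence it lies in $conv(S)$.

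## 4 A semi-continuous transportation problem

Now regard $N$ as a set of suppliers and let $M:=\{1,\dots,m\}$ be a set of customers. For nonnegative data $d_j,l_i,t_i,h_{ij}$, let $S_*$ be the set of $(x,y)\in\mathbb R^n\times\mathbb R^{nm}$ such that, for all $i\in N$ and $j\in M$,

$$\sum_{k\in N}y_{kj}\ge d_j,\qquad\sum_{k\in M}y_{ik}\le t_i+x_i,\qquad x_i\in\{0\}\cup[l_i,\infty),\qquad y_{ij}\in\{0\}\cup[h_{ij},\infty).$$

The case $h=0$ of the next result is [1, Theorem 21]. We keep two ideas from that proof: setting aside the flow covered by $t$, and closing a supplier by passing its flow to others. A linear dependence then tells us how to pass on the flow so that these moves cancel on average.

**Theorem 8.** *Suppose $t_ih_{ij}=0$ for all $i\in N$ and $j\in M$. Then every extreme point $(x,y)$ of $conv(S_*)$ has at most $m$ positive entries $x_i$.*

*Proof.* Being extreme, $(x,y)$ lies in $S_*$. Let $\sigma:=\{i:x_i>0\}$ and suppose $|\sigma|>m$. For $i\in\sigma$, the row $y_i\in\mathbb R^m$ is nonzero, since otherwise $x_i$ could be replaced by either $0$ or $2x_i$. Put $v_i:=\frac{x_i}{t_i+x_i}\,y_i$, and define $u_i$ and $\rho_i$ by

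$$y_i=u_i+v_i,\qquad x_i=\rho_i\sum_{j\in M}v_{ij}\qquad\forall i\in\sigma.\tag{10}$$

Then $u_i\ge0$, $\sum_j u_{ij}\le t_i$ and $\rho_i\ge1$. Moreover, $u_{ij}=0$ whenever $h_{ij}>0$.

With $u$, $\rho$ and the suppliers outside $\sigma$ held fixed, (10) expresses $(x,y)$ as an affine function $\Phi$ of the matrix $v$. By the properties just listed, $\Phi(v')\in S_*$ whenever $v'$ arises from $v$ by zeroing one row and increasing positive entries of other rows, with the column sums preserved.

Since $|\sigma|>m$, there is $w\ne0$ with $\sum_{i\in\sigma}w_iv_i=0$. Put

$$s_j:=\sum_{i:\,w_i>0}|w_i|v_{ij}=\sum_{i:\,w_i<0}|w_i|v_{ij}.$$

For each $i$ with $w_i\ne0$, obtain $v^i$ from $v$ as follows. Set row $i$ to zero, and give each row $k$ with $w_iw_k<0$ the fraction $|w_k|v_{kj}/s_j$ of the removed entry $v_{ij}$. These fractions add up to one. If $s_j=0$, then $v_{ij}=0$ and column $j$ is left alone. Hence $\Phi(v^i)\in S_*$.

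An entry $(k,j)$ can change only if $w_k\ne0$ and $s_j>0$, and in that case

$$\sum_{i:\,w_i\ne0}|w_i|\,(v^i_{kj}-v_{kj})=-|w_k|v_{kj}+\frac{|w_k|v_{kj}}{s_j}\sum_{i:\,w_iw_k<0}|w_i|v_{ij}=0.$$

Thus $(x,y)$ is the average of the points $\Phi(v^i)$ with weights proportional to $|w_i|$. Each $\Phi(v^i)$ differs from $(x,y)$, because its supplier $i$ produces nothing. This contradicts extremality. $\square$

## 5 Conclusions

Both convex hull theorems of [1] follow from the single estimate (8), which also covers sets in which some nodes have supplies and others have minimum flows. The support bound of [1] follows from a linear dependence among the suppliers' flows.

Our results do not cover nodes that have both features. Linear optimization over the general set $S(t,h)$ is $\mathcal{NP}$-hard [1, Proposition 1], and Theorem 8 fails without its hypothesis. For example, take $m=1$, $n=2$, $l=0$, $t=(1,1)$, $h=(2,2)$ and $d=4$. The unique minimizer of $x_1+x_2$ is $x=(1,1)$, $y=(2,2)$, which is an extreme point with two producing suppliers.
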